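# DADS without Internal Damping: A Dichotomy for Lossless Unmeasured Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Deadzone-Adapted Disturbance Suppression (DADS) controller is known to regulate a scalar ODE interconnected with an unknown, exponentially stable heat, transport or wave PDE. We ask what happens when the PDE conserves heat or energy instead.

We first prove that the unmodified controller tolerates any finite number of unknown undamped linear modes, provided that their coupling with the ODE is constant and energy-conserving and that no disturbance acts on them directly. The state and the gain stay bounded, and the output converges to the assigned deadzone.

We then prove an impossibility theorem for linear plants with a bounded semigroup, bounded scalar input and output operators, and a frequency response that does not tend to zero. For every continuous, time-invariant, finite-dimensional output-feedback controller, however nonlinear or adaptive, an arbitrarily small vanishing input disturbance makes the output or the controller state unbounded. Time-varying controllers are also covered if their bounds and continuity are uniform in time.

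With energy-conserving distributed coupling, the three PDEs therefore behave differently. For the insulated heat equation, DADS succeeds for every coupling profile. For periodic transport and the undamped wave equation, it succeeds when the profile has finitely many Fourier modes, and otherwise no controller of the above class does.

## 1. Introduction

Partial-state feedback is traditionally designed with the small-gain theorem [8], which needs a bound on the strength of the interconnection with the unmeasured dynamics. Karafyllis and Krstic [11] showed that DADS [10] needs no such bound, even when the unmeasured dynamics are a heat, transport or wave PDE. The design was extended to strict-feedback systems in [9]. In both papers the unmeasured subsystem must dissipate on its own, in the sense of Input-to-State Stability (ISS). Adaptive $\lambda$-tracking [6, 7] similarly assumes internal dynamics that map bounded inputs to bounded outputs.

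Each PDE in [11] has its own loss mechanism: heat leaves through the ends of the rod, the transported quantity flows out, and the string has viscous friction. Suppose that we insulate the rod, recirculate the flow and remove the friction. *Does one controller still work in all three cases, and if DADS fails, can another controller succeed?*

We show that, for energy-conserving couplings, the answer depends on the number of undamped modes coupled to the ODE. Theorem 1 extends the DADS guarantees to unmeasured dynamics that are not ISS: finitely many undamped linear modes may be present in addition to the uncertainty allowed in [11]. Theorem 2 shows that infinitely many such modes defeat every continuous, time-invariant, finite-dimensional controller that measures only the ODE state, even one designed with full knowledge of the plant.

The closest precedent for Theorem 1 is the work of Liu, Chitour and Sontag [12] on neutrally stable linear systems under a fixed saturated feedback. We borrow from it the use of a superquadratic Lyapunov function, and we use a cross term of the kind standard in strict Lyapunov constructions [13]. The new difficulty is to obtain a state bound that does not depend on the adaptive gain.

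For linear time-invariant controllers, Theorem 2 follows from the Riemann–Lebesgue lemma. Its classical state-space relatives are the results of Russell [14] and Gibson [2], according to which compact linear feedback cannot exponentially stabilize infinitely many undamped modes. These arguments do not apply to nonlinear or adaptive feedback. Among positive results for passive PDEs, Schmid and Zwart [15] treat nonlinear controllers and square-integrable disturbances. Funnel control is feasible under passivity [3, 5], but those papers obtain global bounds on all signals under additional hypotheses. To our knowledge, no obstruction covering all continuous finite-dimensional controllers was previously known.

Section 2 presents a simple example, and Section 3 states the two theorems. Section 4 applies them to the three PDEs. The proofs are in Section 5, and Section 6 concludes.

**Notation.** We write $\mathbb R_+=[0,+\infty)$ and $a^+=\max(a,0)$. A prime denotes transposition for vectors and matrices, and differentiation for scalar functions. The symbols $|\cdot|$ and $\|\cdot\|$ denote Euclidean and Banach space norms. Spaces are real and are complexified when spectra are discussed. Convolution is denoted by $*$, and $\hat g(\omega)=\int_{\mathbb R}g(t)e^{-i\omega t}dt$. Inputs are measurable, and differential inequalities hold almost everywhere.

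## 2. Loss of Damping: A Simple Example

The planar example of [11] is

$$\dot w=-\bar pw+\theta_1y,\qquad \dot y=\theta_2w+bu+d. \tag{2.1}$$

For constant parameters, the small-gain design $u=-ky$ requires $k>|\theta_1\theta_2|/(\bar pb)$. No gain meets this requirement when $\bar p=0$, and the sign of $\theta_1\theta_2$ then becomes decisive.

Let $\bar p=0$, $\theta_1=\theta_2=b=1$, $d=0$ and $w(0),y(0)>0$. Under a feedback $u=-k(t)\Psi(y)y$ with $\Psi$ continuous, $y$ stays positive and $w$ increases. If $w,y,k$ were all bounded, then $y$ would be integrable and Lipschitz, so $y\to0$. But then $\dot y\to\lim w>0$, which is absurd. Some condition on the coupling is therefore needed.

If $\bar p=0$ and $\theta_1\theta_2<0$, put $B=\sqrt{-\theta_1\theta_2}$ and $\zeta=-\theta_2w/B$. This gives the energy-conserving interconnection

$$\dot\zeta=By,\qquad \dot y=bu-B\zeta+d. \tag{2.2}$$

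With $u=-ky$ and $k$ large, (2.2) has a pole near $-B^2/(bk)$. Thus *raising the gain weakens the damping of the unmeasured state*. The usual DADS argument bounds the unmeasured state first and the gain afterwards, and here it threatens to become circular. Theorem 1 resolves this.

Now take $b=1$ and replace the integrator in (2.2) by undamped oscillators with frequencies $\nu_1<\nu_2<\cdots$ and couplings $\beta_j\neq0$, where $\sum\beta_j^2<\infty$. With $u=-ky$, the transfer function from $d$ to $y$ is

$$\Big(k+s+\sum_j\frac{\beta_j^2s}{s^2+\nu_j^2}\Big)^{-1}.$$

Its $H^\infty$ norm is $1/k$, which suggests good disturbance suppression. However, it takes the value $1/k$ between any two consecutive frequencies. If $\nu_j\to\infty$, the impulse response is therefore not integrable. Theorem 2 shows that nonlinear damping and adaptation cannot repair this.

## 3. General Results

**Finitely many undamped modes.** Consider

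$$\dot y=bu+(L(w,y))'\theta_2-B'\zeta+d,\qquad \dot\zeta=A\zeta+By. \tag{3.1}$$

Only $y\in\mathbb R$ is measured. The unmeasured states are $\zeta\in\mathbb R^n$ and $w$, which lies in a Banach space $X$. The unknown dynamics of $w$ are driven by $y$ and by Banach-space-valued inputs $\theta_1,\delta$. All of $b,d,\theta_1,\theta_2,\delta$ may vary in time. The first two assumptions are those of [11].

**(A1)** *There exist $\Phi:X\to\mathbb R_+$ and $K_1,K_2,R,G>0$ such that $K_1\|w\|^2\le\Phi(w)\le K_2\|w\|^2$. Along solutions, $\Phi$ is locally absolutely continuous and*

$$\dot\Phi\le-\|w\|^2+R^2\|\theta_1\|^2y^2+G\|\delta\|^2. \tag{3.2}$$

**(A2)** *There is a known continuous function $\phi\ge0$ such that $|L(w,y)|\le\|w\|+\phi(y)|y|$.*

**(A3)** *The matrix $A$ and the vector $B$ are constant, $A'=-A$, and $(A,B)$ is controllable.*

None of $n,A,B$ is known. The case $n=0$ is the setting of [11]. For $n\geq1$, the $\zeta$-subsystem is not ISS.

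For constants $\kappa,\Gamma,\varepsilon>0$, the DADS controller is

$$u=-k\Psi(y)y,\qquad k=(\kappa+e^z)^7,\qquad \dot z=\Gamma e^{-z}\big(y^2/2-\varepsilon\big)^+, \tag{3.3}$$

where $\Psi$ is locally Lipschitz and satisfies, for some $\psi_0>0$,

$$\Psi(y)\ge\psi_0\big(1+y^2+\phi^2(y)y^2\big)\quad\text{for all }y. \tag{3.4}$$

The choice $\Psi=P_1+P_2y^2+P_3y^6$ in [11] satisfies (3.4), by inequalities (3.8)–(3.10) of that paper. Put $\Sigma=|y|+|\zeta|+\|w\|$.

**Theorem 1:** *Suppose that (A1), (A2), (A3) and (3.4) hold. For every $r\ge1$ and $s_0\ge0$ there exist constants $\Omega(r)$, $M(r,s_0)$, $T(r,s_0)$ with the following property. Every solution of (3.1), (3.3) on an interval $[0,t_{\max})$ with*

$$1/r\le b\le r,\qquad \max\big(|d|,|\theta_2|,\|\theta_1\|,\|\delta\|\big)\le r,\qquad \Sigma(0)\le s_0,\qquad z(0)\le s_0$$

*satisfies*

$$\Sigma(t)\le M(r,s_0),\quad z(0)\le z(t)\le M(r,s_0)\qquad\text{for }0\le t<t_{\max}, \tag{3.5}$$

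$$\Sigma(t)\le\Omega(r)\qquad\text{for }T(r,s_0)\le t<t_{\max}. \tag{3.6}$$

*If $t_{\max}=+\infty$, then*

$$\limsup_{t\to+\infty}|y(t)|\le\sqrt{2\varepsilon}. \tag{3.7}$$

*If in addition $L\equiv0$ and $d(t)\to0$, then $(y(t),\zeta(t))\to0$.*

Estimates (3.5), (3.6) and (3.7) are the counterparts of the three guarantees in [11]: bounded states for bounded inputs, practical input-to-output stability, and zero practical output asymptotic gain. The ultimate bound $\Omega(r)$ does not depend on how large the gain becomes.

**Infinitely many undamped modes.** Consider mild solutions of

$$\dot x=\mathcal Ax+\mathcal B(u+d),\qquad y=\mathcal Cx \tag{3.8}$$

on a Banach space $H$, where $\mathcal B\in H$ and $\mathcal C$ is a bounded linear functional. Put $P(s)=\mathcal C(s-\mathcal A)^{-1}\mathcal B$.

**(B1)** *The operator $\mathcal A$ generates a bounded $C_0$-semigroup. There exist $p_0>0$ and arbitrarily large $\omega>0$ such that $i\omega$ is in the resolvent set of $\mathcal A$ and $|P(i\omega)|\ge p_0$.*

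We consider all controllers

$$\dot\xi=F(t,\xi,y),\qquad u=U(t,\xi,y),\qquad (\xi,y)\in\mathcal O, \tag{3.9}$$

where $\mathcal O\subseteq\mathbb R^m\times\mathbb R$ is open, $m\geq0$ is arbitrary, and the following holds.

**(B2)** *The maps $F,U$ are continuous. For every compact $\mathcal K\subset\mathcal O$, they are bounded on $\mathbb R_+\times\mathcal K$, and the family $\{U(t,\cdot):t\ge0\}$ is equicontinuous on $\mathcal K$.*

Every continuous time-invariant controller satisfies (B2). Examples are DADS and finite-dimensional adaptive schemes with continuous update laws. Allowing a proper subset $\mathcal O$ includes barrier-type feedback.

**Theorem 2:** *Suppose that (B1) and (B2) hold. For every initial state with $(\xi(0),\mathcal Cx(0))\in\mathcal O$ and every $\bar d>0$, there exist a disturbance with*

$$\sup_{t\ge0}|d(t)|\le\bar d,\qquad \lim_{t\to+\infty}d(t)=0,$$

*and a corresponding solution of (3.8), (3.9) for which $(\xi,y)$ is contained in no compact subset of $\mathcal O$. In particular, if $\mathcal O=\mathbb R^{m+1}$, then $y$ or $\xi$ is unbounded.*

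The controller may depend on the plant, on its initial state and on $\bar d$. What fails is boundedness of the finite-dimensional signals $(\xi,y)$, so the result is not merely about energy accumulating in modes that the output barely sees.

## 4. Special Cases

We return to the three PDEs of [11], with their losses removed. In each case $x\in(0,1)$ is the spatial variable, $\beta\in L^2(0,1)$ is an unknown coupling profile, and $\bar p,c>0$ are unknown. We use (3.3), (3.4) with $\phi=0$, and we assume that $d$ and $b$ are bounded, with $\inf b>0$. The closed loops are semilinear with locally Lipschitz nonlinearities. They therefore have unique mild solutions, which continue as long as they remain bounded.

**Case A: Insulated heat PDE.** Consider

$$\begin{aligned}&w_t=\bar pw_{xx}+\beta(x)y+\delta(t,x),\qquad w_x(t,0)=w_x(t,1)=0,\\&\dot y=bu-\int_0^1\beta w\,dx+d,\end{aligned}\tag{4.1}$$

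where $\delta\in L^\infty(\mathbb R_+;L^2(0,1))$ has zero spatial mean. The PDE violates (A1), because every constant profile is an equilibrium when $y=0$ and $\delta=0$.

Put $\zeta=\int_0^1w\,dx$, $\tilde w=w-\zeta$ and $B=\int_0^1\beta\,dx$. Then $\dot\zeta=By$. For $\Phi=\|\tilde w\|^2/(2\bar p)$, the Poincaré inequality gives

$$\dot\Phi\le-\pi^2\|\tilde w\|^2+\bar p^{-1}\big(\|\beta\||y|+\|\delta\|\big)\|\tilde w\|\le-\|\tilde w\|^2+\bar p^{-2}\big(\|\beta\|^2y^2+\|\delta\|^2\big).$$

Theorem 1 applies with $\tilde w$ in place of $w$ and

$$A=0,\qquad\theta_1=\beta,\qquad\theta_2=1+\|\beta\|,\qquad L=-\theta_2^{-1}\int_0^1\beta\tilde w\,dx.$$

If $B=0$, then $\zeta$ is constant and decoupled, and we take $n=0$.

**Corollary 1:** *For every $\beta\in L^2(0,1)$ and every $\delta$ as above, all solutions of (4.1), (3.3) are global, bounded in $L^2(0,1)\times\mathbb R^2$, and satisfy (3.7).*

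Some restriction on $\delta$ is unavoidable. A constant $\delta>|B|\sqrt{2\varepsilon}$ makes (3.7) incompatible with boundedness of $\zeta$, whatever the controller.

**Case B: Recirculating transport PDE.** Consider

$$w_t+cw_x=\beta(x)y,\qquad w(t,0)=w(t,1),\qquad \dot y=bu-\int_0^1\beta w\,dx+d. \tag{4.2}$$

The state space of the PDE is $L^2(0,1)$. Its modes are $e^{2\pi ijx}$, $j\in\mathbb Z$.

**Case C: Wave PDE without friction.** Consider

$$v_{tt}=c^2v_{xx}+\beta(x)y,\qquad v(t,0)=v(t,1)=0,\qquad \dot y=bu-\int_0^1\beta v_t\,dx+d. \tag{4.3}$$

Here $w=(v,v_t)\in H_0^1(0,1)\times L^2(0,1)$, with squared norm $c^2\|v_x\|^2+\|v_t\|^2$. The modes are $\sin(j\pi x)$, $j\ge1$.

Both (4.2) and (4.3) have the form

$$\dot w=Aw+By,\qquad\dot y=bu-\langle B,w\rangle+d, \tag{4.4}$$

where $A$ is skew-adjoint with compact resolvent on a Hilbert space $X$, and $B\in X$. For an eigenvalue $i\nu$ of $A$, let $B_\nu$ be the projection of $B$ on the eigenspace. Call $\nu$ *coupled* if $B_\nu\ne0$. The set of coupled frequencies is finite exactly when $\beta$ is a finite linear combination of the modes.

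Suppose that this set is finite. Then $X_0=\operatorname{span}\{A^jB:j\ge0\}$ is finite-dimensional, and both $X_0$ and $X_0^\perp$ are invariant under $e^{At}$. The component of $w$ in $X_0^\perp$ has constant norm and does not affect $y$. The component in $X_0$, written in an orthonormal basis, satisfies (A3). Theorem 1 applies with $L\equiv0$.

Suppose instead that the set is infinite, and let $b\equiv1$. Then (4.4) has the form (3.8), with $\mathcal A(w,y)=(Aw+By,-\langle B,w\rangle)$ skew-adjoint and with compact resolvent. Off the two discrete spectra,

$$\frac1{P(i\omega)}=i\Big(\omega-\sum_\nu\frac{\|B_\nu\|^2}{\omega-\nu}\Big).$$

Between consecutive coupled frequencies, the real expression in parentheses passes continuously from $-\infty$ to $+\infty$. It therefore has modulus less than one on some open interval. The coupled frequencies are symmetric about zero and unbounded, so (B1) holds with $p_0=1$.

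**Corollary 2:** *Consider (4.2) or (4.3).*

*(i) If $\beta$ is a finite linear combination of the modes, then all solutions under (3.3) are global, bounded, and satisfy (3.7). Moreover, $y(t)\to0$ whenever $d(t)\to0$.*

*(ii) For every other $\beta\in L^2(0,1)$ and $b\equiv1$, the conclusion of Theorem 2 holds for every controller satisfying (B2). In particular, under DADS, an arbitrarily small vanishing disturbance makes $y$ or $z$ unbounded.*

For instance, DADS handles (4.3) with $\beta(x)=10^6\sin(\pi x)$, while no controller satisfying (B2) handles $\beta(x)=10^{-6}$. Three remarks show the reach and the limits of part (ii). In all of them $b\equiv1$ and $E_0=(y^2+\|w\|^2)/2$.

* *Small friction.* Add $-\sigma v_t$ to the wave PDE, and fix $\bar d$ and the initial state. For each $\sigma>0$, the estimates of [11] bound $(y,z)$ over all $|d|\le\bar d$. In case (ii), the best such bound tends to infinity as $\sigma\to0$. Indeed, for $\sigma=0$ any given level is exceeded at a finite time, and solutions depend continuously on $\sigma$ on compact time intervals.

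* *"Vanishing" cannot be replaced by "square-integrable".* Under DADS, $\dot E_0\le-\psi_0\kappa^7y^2+yd$. If $d\in L^2$, then $E_0$ is bounded and $y\in L^2$, so $z$ is bounded too.

* *Equicontinuity cannot be removed from (B2).* Take the smoothed adaptive relay $u=-\xi\operatorname{sat}(e^ty)$, $\dot\xi=|y|$, with $\xi(0)\geq0$ and $\operatorname{sat}$ the unit saturation. If $|d|\le\bar d$, the derivative of $E_0+(\xi-\bar d)^2/2$ is at most $\xi e^{-t}$. Hence all states are bounded.

## 5. Proofs

**Proof of Theorem 1:** Put

$$k_0=\kappa^7,\qquad\alpha=\frac{\psi_0}{4r},\qquad q=B'\zeta,\qquad f=L'\theta_2+d.$$

The gain $k\ge k_0$ is non-decreasing, $\dot y=bu+f-q$, and

$$byu\le-4\alpha k\big(y^2+y^4+\phi^2y^4\big),\qquad |f|\le r\big(\|w\|+\phi|y|+1\big). \tag{5.1}$$

The constants $c_i$ below depend only on $r$, the plant and the controller.

*Step 1: A weighted energy.* Let $E_0=(y^2+|\zeta|^2)/2$. By (A3), $\dot E_0=byu+yf$. Inequalities (5.1) and Young's inequality give

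$$\dot E_0\le-2\alpha ky^2-4\alpha ky^4+\frac{r^2}{4\alpha k}\big(\|w\|^2+2\big).$$

Set $\Lambda=1+r^2/(4\alpha)$ and $E=E_0+\Lambda\Phi/k$. We use (3.2), the fact that $\dot k\ge0$, and

$$\frac{\Lambda R^2r^2}{k}y^2\le\alpha ky^4+\frac{\Lambda^2R^4r^4}{4\alpha k^3}.$$

This yields

$$k\dot E\le-2\alpha k^2y^2-\|w\|^2+c_1. \tag{5.2}$$

*Step 2: A truncated cross term.* If $n=0$, take $Q=0$ below. Otherwise, $A-BB'$ is Hurwitz. Indeed, a unit eigenvector $v$ has an eigenvalue with real part $-|B'v|^2$, and $B'v=0$ would contradict the Hautus test.

Let $S$ be the symmetric solution of $S(A-BB')+(A-BB')'S=-4I$. Since $\dot\zeta=(A-BB')\zeta+B(q+y)$,

$$\frac d{dt}(\zeta'S\zeta)\le-3|\zeta|^2+c_2(q^2+y^2),\qquad c_2=2|SB|^2.$$

For $Y\geq1$, choose $\chi\in C^1(\mathbb R)$ with $\chi(0)=0$ and $0\le\chi'\le1$, such that $\chi'=1$ on $[-Y,Y]$ and $\chi'=0$ outside $[-2Y,2Y]$. Define

$$Q=\zeta'S\zeta+c_2\chi(y)q.$$

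Since $|\chi(y)|\le|y|$, we have $|Q|\le c_3E_0$ with $c_3$ independent of $Y$. Moreover,

$$\dot Q\le-3|\zeta|^2+c_2\Big[y^2+(1-\chi')q^2+\chi'(bu+f)q+\chi\big(B'A\zeta+|B|^2y\big)\Big]. \tag{5.3}$$

We have $(1-\chi')q^2\le2|B|^2Ey^2/Y^2$. On the support of $\chi'$, the quantity $|bu+f|$ is at most a $Y$-dependent multiple of $k|y|+\|w\|+1$. Young's inequality therefore gives

$$\dot Q\le-2|\zeta|^2+\frac{c_4}{Y^2}Ey^2+c_5\big(k^2y^2+\|w\|^2+1\big). \tag{5.4}$$

Here $c_4=2c_2|B|^2$ is independent of $Y$, while $c_5$ depends on $Y$.

*Step 3: A bound independent of the gain.* Fix $Y$ so large that $c_1c_4\le2\alpha Y^2k_0^2$. Then fix $\lambda\ge1$ so large that

$$(2\alpha\lambda-c_5)k_0^2\ge1,\qquad\lambda-c_5\ge2\Lambda K_2/k_0.$$

Define

$$W=\lambda E+\frac{c_4E^2}{4\alpha Y^2k^2}+\frac{Q+c_3E}{k}.$$

Both numerators are non-negative, so differentiating the denominators contributes non-positive terms. Hence

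$$k\dot W\le\Big(\lambda+\frac{c_4E}{2\alpha Y^2k^2}+\frac{c_3}{k}\Big)k\dot E+\dot Q.$$

When (5.2) and (5.4) are inserted, the terms containing $Ey^2$ cancel. With $c_6=c_1(\lambda+c_3/k_0)+c_5$, we obtain

$$k\dot W\le-(2\alpha\lambda-c_5)k^2y^2-(\lambda-c_5)\|w\|^2-2|\zeta|^2+E+c_6\le-E+c_6.$$

Also, $E\le W\le c_7(E+E^2)$ for all $k\geq k_0$. So there is $W_*=W_*(r)$ such that $W\ge W_*$ implies $E\geq c_6+1$, and hence $\dot W\le-1/k$. Consequently,

$$\frac{y^2(t)+|\zeta(t)|^2}{2}\le W(t)\le\max\Big(W_*,\;W(0)-\int_0^t\frac{d\tau}{k(\tau)}\Big). \tag{5.5}$$

This bounds $y$ and $\zeta$ in terms of $(r,s_0)$. The same then holds for $w$, because

$$\dot\Phi\le-\Phi/K_2+r^2(R^2y^2+G). \tag{5.6}$$

*Step 4: The gain.* Step 3 gives $|f-q|\le\bar f$ for some $\bar f=\bar f(r,s_0)$. For $V=y^2/2$,

$$\dot V\le-4\alpha kV+\frac{\bar f^2}{8\alpha k}.$$

If $k$ ever reaches $k_*=\bar f/(\alpha\sqrt{32\varepsilon})$, then from that time on $\dot V\le-4\alpha k(V-\varepsilon)$. Thus $(V-\varepsilon)^+$ decays at least at the exponential rate $4\alpha k_0$. Since $\frac d{dt}e^z=\Gamma(V-\varepsilon)^+$, in all cases

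$$e^{z(t)}\le\max\big(e^{s_0},k_*^{1/7}\big)+\frac{\Gamma\sup V}{4\alpha k_0}.$$

This proves (3.5) and gives $k\le\bar k(r,s_0)$. By (5.5), $y^2+|\zeta|^2\le2W_*$ for $t\ge\bar kW(0)$. Inequality (5.6) then gives (3.6).

If $t_{\max}=+\infty$, then $(V-\varepsilon)^+$ is integrable and Lipschitz. Barbălat's lemma gives (3.7).

*Step 5: Vanishing disturbances.* Let $L\equiv0$ and take $Y\ge\sup|y|$ in Step 2. Along the solution, $\chi'(y)=1$, $f=d$, and $|bu|$ is at most a constant multiple of $|y|$. By (5.1) and (5.3), for some $C>0$,

$$\dot E_0\le-2\alpha k_0y^2+Cd^2,\qquad \dot Q\le-2|\zeta|^2+C(y^2+d^2).$$

For large $\lambda_0$, the function $W_0=\lambda_0E_0+Q$ is comparable to $E_0$ and satisfies $\dot W_0\le-C_1W_0+C_2d^2$ with $C_1,C_2>0$. Hence $d\to0$ implies $E_0\to0$. $\lhd$

We turn to Theorem 2. The function $p(t)=\mathcal Ce^{\mathcal At}\mathcal B$ is bounded and continuous on $\mathbb R_+$, and

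$$y(t)=\mathcal Ce^{\mathcal At}x(0)+\int_0^tp(t-\tau)v(\tau)\,d\tau,\qquad v=u+d. \tag{5.7}$$

Together with (3.9), this is a Volterra system for $(\xi,y)$. We use three standard facts about it [4, Chapter 12]: local solutions exist, every solution has a non-continuable extension, and such an extension is global if it stays in a compact subset of $\mathcal O$. Uniqueness is not needed.

The idea is related to the internal model principle [1]. To keep $y$ bounded, the controller must respond at the frequency of a sinusoidal disturbance. Its state has bounded speed, so at high frequencies it can do this only if $y$ carries oscillations in a new frequency band. Oscillations already present in much higher bands persist meanwhile. An energy-increment argument shows that these contributions cannot all fit into a bounded output.

**Lemma 1:** *Let $\mathcal A$ generate a bounded $C_0$-semigroup, and let $i\omega$ be in its resolvent set. Fix $x(0)$ and $M>0$. There exists $C_\omega$ such that every pair $(v,y)$ satisfying (5.7) and $|v|,|y|\le M$ on $\mathbb R_+$ also satisfies*

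$$\Big|\int_{t_1}^{t_2}e^{-i\omega t}\big(y(t)-P(i\omega)v(t)\big)dt\Big|\le C_\omega\qquad\text{for all }0\le t_1\le t_2.$$

**Proof:** Extend $y,v,p$ and $y_0(t)=\mathcal Ce^{\mathcal At}x(0)$ by zero to $t<0$. Choose a Schwartz function $g$ with $\hat g(\omega)=1$, such that $\hat g$ has compact support in the open set of those $\nu$ for which $i\nu$ is in the resolvent set.

For $a>0$, the Fourier transform of $g*(e^{-a\,\cdot}p)$ is $\hat g(\nu)P(a+i\nu)$. Letting $a\to0^+$ shows that $g_1=g*p$ has the smooth, compactly supported transform $\hat g(\nu)P(i\nu)$. Thus $g_1$ is a Schwartz function with $\hat g_1(\omega)=P(i\omega)$. In the same way, $g_0=g*y_0$ is a Schwartz function.

By (5.7) and Fubini's theorem, $g*y=g_0+g_1*v$. Therefore

$$y-P(i\omega)v=\big(\hat g(\omega)y-g*y\big)+\big(g_1*v-\hat g_1(\omega)v\big)+g_0.$$

For a Schwartz function $h$ and a function $f$ with $|f|\le M$, shifting the interval of integration gives

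$$\Big|\int_{t_1}^{t_2}e^{-i\omega t}\big(h*f-\hat h(\omega)f\big)dt\Big|\le2M\int_{\mathbb R}|\tau h(\tau)|\,d\tau.$$

Apply this to the first two terms, and use the integrability of $g_0$ for the third. $\lhd$

**Lemma 2:** *Suppose that (B1) and (B2) hold. For every initial state with $(\xi(0),y(0))\in\mathcal O$, every $\bar d>0$ and every compact $\mathcal K\subset\mathcal O$, some solution with $|d|\le\bar d$ has $(\xi(t),y(t))\notin\mathcal K$ at some time $t$.*

**Proof:** Suppose not. Let $\mathcal S$ be the set of non-continuable solutions from the given initial state with $|d|\le\bar d$. They all remain in $\mathcal K$ and are global. By (B2), a single constant $M$ bounds $|y|,|\xi|,|\dot\xi|,|u|$ and $|u+d|$ on $\mathcal S$.

*Step 1: A measure of fast oscillation.* For a positive integer $T$, a *window of length $T$* is an interval $I=[t_0,t_0+T)$ with $t_0\ge0$ an integer. Put $\|f\|_I^2=T^{-1}\int_I|f|^2dt$. Let $\Pi_l$ replace a function by its mean on each dyadic cell of length $2^{-l}$. For $l\ge0$ these are nested orthogonal projections on every window. Define

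$$\rho_l(T)=\sup\|y-\Pi_ly\|_I^2\in[0,M^2],$$

where the supremum is over $\mathcal S$ and all windows of length $T$.

The number $\rho_l(T)$ is non-increasing in $l$. Call its limit $\rho_\infty(T)$. Splitting a window into equal parts gives

$$\rho_l(jT)\le\rho_l(T),\qquad j=1,2,\dots \tag{5.8}$$

We claim that there exist $\eta>0$ and $l_0$ such that, for each $l\ge l_0$ and some $T_l$,

$$\rho_l(T)\ge\rho_\infty(T)+\eta^2\qquad\text{for all }T\ge T_l. \tag{5.9}$$

The claim gives a contradiction. Let $\rho_*=\inf_T\rho_\infty(T)$. For any $T$ and $l\ge l_0$, choose $j$ with $jT\ge T_l$. Then (5.8) and (5.9) give $\rho_l(T)\ge\rho_*+\eta^2$. Letting $l\to\infty$ and taking the infimum over $T$ yields $\rho_*\ge\rho_*+\eta^2$. It remains to prove (5.9).

*Step 2: Constants.* Put $\gamma=\bar d/\big(16(1+1/p_0)\big)$. Boundedness and equicontinuity provide $C\ge1$ such that, for all $t\geq0$ and $(\xi,y),(\tilde\xi,\tilde y)\in\mathcal K$,

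$$|U(t,\xi,y)-U(t,\tilde\xi,\tilde y)|\le\gamma+C\big(|\xi-\tilde\xi|+|y-\tilde y|\big). \tag{5.10}$$

Set $\eta=\gamma/(7C)$ and choose $l_0\geq0$ with $M2^{-l_0}\le\eta$. Partition $[-M,M]^{m+1}$ into $N$ sets, each of diameter at most $\eta$ for the distance appearing in (5.10). Fix an integer $J$ with $NM\sqrt{2/J}\le\gamma$.

Now fix $l\ge l_0$. Choose frequencies $\omega_1,\dots,\omega_J$ as in (B1), with mutual distances at least $J2^{l+1}$. For an interval $\Delta$, write

$$[f]_{\Delta,j}=\frac1{|\Delta|}\int_\Delta f(t)e^{-i\omega_jt}dt.$$

On a cell $\Delta$ of length $2^{-l}$, the normalized Gram matrix of these exponentials has off-diagonal entries of modulus at most $1/J$. Its norm is therefore at most $2$. Bessel's inequality and the Cauchy–Schwarz inequality give

$$\sum_{j=1}^J\big|[f]_{\Delta,j}\big|\le M\sqrt{2J}\qquad\text{whenever }|f|\le M. \tag{5.11}$$

*Step 3: Test disturbances.* Take any solution in $\mathcal S$, with output $y$, and any window $I=[t_0,t_0+T)$. For each $j$, choose a solution in $\mathcal S$ that coincides with it up to $t_0$ and has disturbance $d_j(t)=\bar d\cos(\omega_jt)$ afterwards. Denote its signals by $y_j,\xi_j,u_j$.

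We have $[d_j]_{I,j}=\bar d/2+O(1/T)$. By Lemma 1,

$$[y_j]_{I,j}=P(i\omega_j)\big([u_j]_{I,j}+[d_j]_{I,j}\big)+O(1/T).$$

Both error terms are uniform in the solution and in $t_0$. Hence there is $T_l$ such that, for $T\ge T_l$ and all $j$,

$$\big|[u_j]_{I,j}\big|+p_0^{-1}\big|[y_j]_{I,j}\big|\ge\bar d/4. \tag{5.12}$$

Fix $T\ge T_l$ and $\mu\in(0,\eta]$. By (5.7), on $I$,

$$y_j(t)-y(t)=\int_{t_0}^tp(t-\tau)\tilde v_j(\tau)\,d\tau,\qquad|\tilde v_j|\le2M.$$

These differences have a common modulus of continuity, which depends only on $p,T,M$. We may therefore choose $l'>l$, independently of the solution, of $t_0$ and of $j$, such that

$$|h_j-h|\le\mu\ \text{ on }I,\qquad\text{where } h_j=y_j-\Pi_{l'}y_j,\quad h=y-\Pi_{l'}y. \tag{5.13}$$

Put $a_j=\Pi_{l'}y_j-\Pi_ly_j$, so that $y_j=\Pi_ly_j+a_j+h_j$.

*Step 4: Some $a_j$ is large.* Fix a cell $\Delta\subseteq I$ of length $2^{-l}$. Sort the indices $j$ into at most $N$ groups, according to the set of the partition that contains the value of $(\Pi_l\xi_j,\Pi_ly_j)$ on $\Delta$. In each group choose an index that minimizes $\int_\Delta|a_j|\,dt$. Let $j^*$ denote the chosen index in the group of $j$.

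Since $|\xi_j-\Pi_l\xi_j|\le M2^{-l}\le\eta$, inequality (5.13) gives, on $\Delta$,

$$|\xi_j-\xi_{j^*}|+|y_j-y_{j^*}|\le5\eta+|a_j|+|a_{j^*}|.$$

Let $f_j$ stand either for $u_j$ for all $j$, or for $y_j$ for all $j$. By (5.10), the inequality $C\geq1$ and the choice of $j^*$,

$$\frac1{|\Delta|}\int_\Delta|f_j-f_{j^*}|\,dt\le\gamma+5C\eta+\frac{2C}{|\Delta|}\int_\Delta|a_j|\,dt.$$

There are at most $N$ distinct functions $f_{j^*}$, so (5.11) gives

$$\frac1J\sum_{j=1}^J\big|[f_{j^*}]_{\Delta,j}\big|\le NM\sqrt{2/J}\le\gamma.$$

Combining the last two estimates and averaging over the cells of $I$, we get

$$\frac1J\sum_{j=1}^J\big|[f_j]_{I,j}\big|\le2\gamma+5C\eta+2C\max_j\|a_j\|_I.$$

If $\|a_j\|_I\le\eta$ for all $j$, the right-hand side is at most $3\gamma$. Averaging (5.12) over $j$ would then give

$$\bar d/4\le3\gamma(1+1/p_0)=3\bar d/16,$$

which is false. Thus $\|a_j\|_I>\eta$ for some $j$.

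*Step 5: The increment.* For this $j$, orthogonality and (5.13) give

$$\rho_l(T)\ge\|y_j-\Pi_ly_j\|_I^2=\|a_j\|_I^2+\|h_j\|_I^2\ge\eta^2+\big((\|h\|_I-\mu)^+\big)^2.$$

The solution and the window in Step 3 were arbitrary, and the supremum of $\|h\|_I^2$ over them is $\rho_{l'}(T)\ge\rho_\infty(T)$. Hence

$$\rho_l(T)\ge\eta^2+\Big(\big(\sqrt{\rho_\infty(T)}-\mu\big)^+\Big)^2.$$

Letting $\mu\to0$ proves (5.9). $\lhd$

**Proof of Theorem 2:** Choose increasing compact sets $\mathcal K_j\subset\mathcal O$ such that every compact subset of $\mathcal O$ lies in one of them. Put $t_1=0$, and suppose that a solution has been constructed on $[0,t_j]$.

Assumption (B2) is preserved by forward time shifts. We can therefore apply Lemma 2 from time $t_j$, with the bound $\bar d/j$ and the compact set $\mathcal K_j\cup\{(\xi(t_j),y(t_j))\}$. This extends the solution to a time $t_{j+1}>t_j$ at which $(\xi,y)\notin\mathcal K_j$.

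If $\lim t_j$ is finite, set $d=0$ from that time on. In either case $|d|\le\bar d$ and $d(t)\to0$, and the resulting trajectory $(\xi,y)$ lies in no $\mathcal K_j$. $\lhd$

## 6. Concluding Remarks

For the energy-conserving interconnections studied here, the strength of the coupling and the absence of ISS are not obstacles to DADS. The obstacle is the presence of infinitely many coupled undamped modes, and it applies to every controller satisfying (B2). The insulated rod is thereby separated from the recirculating flow and the frictionless string.

Two questions remain open. For DADS, Corollary 2 shows that $y$ or $z$ becomes unbounded, but does not say which. Also, the disturbances in Theorem 2 use arbitrarily high frequencies, and we do not know whether DADS tolerates infinitely many undamped modes when $b$ is constant and $d$ has sufficiently many bounded derivatives.
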